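\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of Neural Network Approximation Bounds\\ for Continuous Functions on High-Dimensional Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karnik, Wang and Iwen bounded the size of a ReLU network that approximates a uniformly continuous function on a set $\calS\subset\R^D$ in terms of the Gaussian width, or the covering number, of the unit secants of $\calS$. Their proof embeds $\calS$ in a cube, extends the function to the cube, and approximates the extension. We give a short, self-contained proof of their main results that needs no extension and no approximation theorem for the cube. We embed $\calS$ linearly in $\ell_1^k$, place a bump at each point of a net, and truncate the partial sums of the bumps to obtain an exact partition of unity. The resulting network meets the original size bounds with five layers and removes a factor depending on the output dimension from the error. The same formula gives the result for residual convolutional networks, without logarithmic losses.
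\end{abstract}

\section{Introduction}

A neural network that solves an inverse problem has to approximate the map from measurements back to signals. The measurements may have very many coordinates, but a prior such as sparsity or low rank confines them to a small subset $\calS$ of the ambient space $\R^D$. One therefore expects the complexity of $\calS$ to govern the size of the network, with only a mild dependence on $D$.

Karnik, Wang and Iwen \cite{KWI} confirmed this. Their main results \cite[Theorems 5--7]{KWI} give approximating networks whose size is exponential in a dimension $d$ determined by the unit secants of $\calS$. In the feedforward case, the ambient dimension costs only $Dd$ edges and $D$ nodes. The proof combines three Johnson--Lindenstrauss (JL) theorems, the extension theorems of McShane \cite{McShane} and Minty \cite{Minty}, Yarotsky's spike functions \cite{Yarotsky}, shared trees of minimum and maximum gates, and an approximation theorem of Oono and Suzuki \cite{OS}.

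This paper proves the same results without these tools. It rests on two observations. First, if $b_1,\dots,b_m$ are nonnegative functions whose sum is at least $1$, then the successive differences of $\max\{1-b_1-\dots-b_j,0\}$ form a partition of unity, at a cost of one ReLU per function. Second, the hypothesis on $d$ makes nets of $\calS$ so small that we can afford to form all these partial sums in the naive way.

\section{Main Results}

Throughout, $\calS\subset\R^D$ is a bounded set with Euclidean diameter $R>0$; a set with at most one point needs only a constant network. A \emph{modulus of continuity} is a nondecreasing $\Delta:[0,\infty)\to[0,\infty)$ with $\Delta(0+)=\Delta(0)=0$. The class $\calC(\Delta)$ consists of the $\R^p$-valued functions with $\|f(x)-f(x')\|_2\le\Delta(\|x-x'\|_2)$ on their domain, which is $\calS$ unless stated otherwise. The choice $\Delta(t)=Lt^\alpha$, with $L>0$ and $0<\alpha\le1$, gives the \emph{$(L,\alpha)$-H\"older} functions.

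We write $\sigma(t)=\max\{t,0\}$. An architecture \emph{$\eps$-approximates} a class if every member is uniformly within $\eps$ of the network for some weights and biases. We measure the error in the Euclidean norm of $\R^p$, which dominates the maximum norm used in \cite{KWI}. Inputs count as nodes but not as a layer.

Let $U_\calS$ be the closure of $\{(x-x')/\|x-x'\|_2: x,x'\in\calS,\ x\ne x'\}$. Its Gaussian width is
\[
\omega=\E\max_{u\in U_\calS}\inner{g,u},
\]
where $g$ is a standard Gaussian vector. Since $U_\calS$ contains two antipodal unit vectors, $\omega^2\ge2/\pi$. We denote by $\calN(T,\delta)$ the least number of closed Euclidean balls of radius $\delta$ that cover $T$.

A matrix $A\in\R^{d\times D}$ is a \emph{$\rho$-JL embedding} of $\calS$ if $1-\rho\le\|Au\|_2\le1+\rho$ on $U_\calS$. We call $B\in\R^{k\times D}$ an \emph{$\ell_1$-embedding} of $\calS$ if
\[
\|x-x'\|_2\le\|Bx-Bx'\|_1\le2\|x-x'\|_2\qquad\text{for all }x,x'\in\calS.
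\]

\noindent\textbf{Contributions and Related Work:} Theorems~\ref{thm:cont}--\ref{thm:cnn} below contain \cite[Theorems 5--7]{KWI}. Their complete proof occupies Appendices~\ref{app:net}--\ref{app:cnn} and uses nothing deeper than Jensen's inequality and a comparison of volumes.

Random projection followed by a low-dimensional approximator also appears in \cite{CLSW,SYZ,LS}, for sparse vectors or manifolds. Closer to our construction are those of Cloninger and Klock \cite{CK} and Kratsios et al.\ \cite{KBKCS}, which average function values over a net. They normalize their weights by a division, which the network must approximate along with squared distances. Rates in terms of Minkowski dimension are proved in \cite{NI,NL} using grids in the ambient space, with constants that depend on $D$.

Our two ingredients have known origins. The $\ell_1$-embedding is due to Schechtman \cite{Schechtman}, and we prove it by the argument of Plan and Vershynin \cite[Lemma 2.1]{PV}, writing out the standard symmetrization and contraction steps \cite{LT}. Telescoping is a textbook way to build partitions of unity, usually with products in place of truncated sums \cite[Theorem 2.13]{Rudin}. The contribution here is to combine them. A ReLU network computes both $\ell_1$ distances and truncated sums exactly, so the approximant is a single formula.

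\begin{thm}\label{thm:net}
Let $B\in\R^{k\times D}$ be an $\ell_1$-embedding of $\calS$, and let $r>0$. There are $m\le(1+4R/r)^k$ points $x_1,\dots,x_m\in\calS$ with the following property. Put $u_0=1$ and
\begin{equation}\label{eq:net}
b_j(x)=\sigma\Bigl(2-\frac{\|Bx-Bx_j\|_1}{r}\Bigr),\qquad
u_j=\sigma(1-b_1-\dots-b_j),\qquad
\widehat f=\sum_{j=1}^m(u_{j-1}-u_j)\,f(x_j).
\end{equation}
Then $\|\widehat f(x)-f(x)\|_2\le\Delta(2r)$ for every modulus $\Delta$, every $f\in\calC(\Delta)$ and every $x\in\calS$. Moreover, $\widehat f$ is computed on $\calS$ by a five-layer ReLU network with
\[
Dk+4km+\tfrac12m(m+1)+pm\ \text{ edges}\qquad\text{and}\qquad D+k+(2k+2)m+p\ \text{ nodes},
\]
in which only the last layer depends on $f$.
\end{thm}

The proof is in Appendix~\ref{app:net}.

\subsection{Embeddings into $\ell_1$, covering numbers and Gaussian width}

The first proposition supplies the matrix $B$. The second reduces a hypothesis on covering numbers to one on Gaussian width, so that one embedding result suffices. Both are proved in Appendix~\ref{app:embed}.

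\begin{prop}\label{prop:embed}
For every integer $k\ge60\,\omega^2$, there is an $\ell_1$-embedding $B\in\R^{k\times D}$ of $\calS$.
\end{prop}

\begin{prop}\label{prop:cover}
If $0<\delta\le1/(4\sqrt D)$, then $\omega^2\le4\log\calN(U_\calS,\delta)$.
\end{prop}

\subsection{The approximation theorems}

Fix $\rho\in(0,\frac12)$ and an integer $d$ with
\begin{equation}\label{eq:d}
d\ge400\min\Bigl\{\rho^{-2}\log\calN\bigl(U_\calS,\tfrac{\rho}{4\sqrt{3D}}\bigr),\ \rho^{-2}\omega^2\Bigr\}.
\end{equation}
This is the hypothesis of \cite[Theorems 5 and 6]{KWI}, with a value given to its unspecified absolute constant. Those theorems are expressed through $M=\sup_{x\in\calS}\|Ax\|_\infty$, where $A\in\R^{d\times D}$ is a $\rho$-JL embedding of $\calS$. Whichever $A$ is chosen, $A(\calS)$ has diameter at least $(1-\rho)R$ and at most $2M\sqrt d$. Hence
\begin{equation}\label{eq:M}
\frac R2\le\frac{M\sqrt d}{1-\rho},
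\end{equation}
and we can state stronger bounds that do not mention $A$.\\

\noindent\textbf{Feedforward networks:} The next two theorems are proved in Appendix~\ref{app:fnn}.

\begin{thm}\label{thm:cont}
Assume \eqref{eq:d}, and let $\Delta$ be any modulus of continuity. For every positive integer $N$, some ReLU architecture with five layers and at most
\[
(p+1)(2N+1)^d+Dd\ \text{ edges}\qquad\text{and}\qquad(2N+1)^d+p+D\ \text{ nodes}
\]
$\Delta\bigl(\frac R{2N}\bigr)$-approximates $\calC(\Delta)$.
\end{thm}

\begin{thm}\label{thm:holder}
Assume \eqref{eq:d}, and let $\eps>0$. For every integer $N\ge\frac{R}{2(\eps/L)^{1/\alpha}}$, the architecture of Theorem~\ref{thm:cont} $\eps$-approximates the $(L,\alpha)$-H\"older functions $f:\calS\to\R^p$.
\end{thm}

\begin{remark}
Theorem 5 of \cite{KWI} allows $(p+C_1)(2N+1)^d+Dd$ edges, $C_2(2N+1)^d+p+D$ nodes, $\lceil\log_2(d+1)\rceil+3$ layers, and error $\sqrt p\,\Delta\bigl(\frac{M\sqrt d}{(1-\rho)N}\bigr)$. By \eqref{eq:M}, Theorem~\ref{thm:cont} gives this with $C_1=C_2=1$, fewer layers and no factor $\sqrt p$. Likewise, Theorem~\ref{thm:holder} with $N=\bigl\lceil\frac{M\sqrt d}{(1-\rho)(\eps/L)^{1/\alpha}}\bigr\rceil$ gives Theorem 6 of \cite{KWI}.
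\end{remark}

\noindent\textbf{Convolutional networks:} We use the ResNet model of \cite{OS}, as \cite{KWI} does. The state assigns a vector $Z(s)$ of channel values to each site $s=1,\dots,D$. Initially the first channel holds the input and the others are zero. A layer of filter size two has the form
\[
Z(s)\mapsto\sigma\bigl(W_0Z(s)+W_1Z(s+1)+c\bigr),\qquad Z(D+1)=0,
\]
with $W_0,W_1,c$ independent of $s$. A residual block adds to the state the output of a composition of such layers. The last block is followed by a fully connected affine layer.

\begin{thm}\label{thm:cnn}
Assume \eqref{eq:d}, and let $f:\calS\to\R^p$ be $(L,\alpha)$-H\"older. For every positive integer $N$, some ResNet with at most $D+N$ blocks of depth four, at most $d+2p$ channels and filter size two approximates $f$ on $\calS$ within $L(16R)^\alpha N^{-\alpha/d}$.
\end{thm}

The proof is in Appendix~\ref{app:cnn}.

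\begin{remark}
Theorem 7 of \cite{KWI} asserts, as $N\to\infty$, an error $\widetilde O(N^{-\alpha/d})$ with $O(N)$ blocks of depth $O(\log N)$ and $O(1)$ channels. It assumes the covering condition in \eqref{eq:d} with an extra factor $\log(4D+4d)$, so it follows from Theorem~\ref{thm:cnn}. Our first $D$ blocks only compute $Bx$. One block can replace them if a filter of length $D$ is allowed, as it is in the original proof.
\end{remark}

\subsection{Transfer from the cube}

The original argument passes through four technical theorems \cite[Theorems 1--4]{KWI}, which transfer an arbitrary approximator from a cube to $\calS$. Nothing above depends on them. For completeness we state them together, with one necessary correction, and prove them in Appendix~\ref{app:transfer} without quoting an extension theorem. That proof condenses the classical arguments of Minty \cite{Minty} and McShane \cite{McShane} and is not a new method; see Gutev \cite{Gutev} for a recent simplified account.

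\begin{thm}\label{thm:transfer}
Let $0<\rho<1$, let $d$ be any positive integer, and let $A$ be a $\rho$-JL embedding of $\calS$ with $A(\calS)\subset Q=[-M,M]^d$.

(a) Every $(L,\alpha)$-H\"older $f:\calS\to\R^p$ equals $g\circ A$ for some $\bigl(L/(1-\rho)^\alpha,\alpha\bigr)$-H\"older $g:Q\to\R^p$.

(b) If $\Delta$ is subadditive, every $f\in\calC(\Delta)$ equals $g\circ A$ for some $g:Q\to\R^p$ with modulus $\sqrt p\,\Delta(t/(1-\rho))$.

In either case, a network approximating $g$ yields one approximating $f$ equally well, in any norm, with $D$ more nodes, $Dd$ more edges and one more layer. If $A$ is a partial circulant matrix times a diagonal sign matrix, the cost for a convolutional network, counted as in \cite{KWI}, is $4D$ nodes, $2D$ parameters and four layers. The added layers do not depend on $f$.
\end{thm}

\begin{remark}
Subadditivity is not assumed in \cite[Theorems 1 and 2]{KWI}, but it cannot simply be omitted. Take $\Delta(t)=t^2$, $p=1$, $\calS=\{1,\dots,n\}\times\{0\}$, $A=(1\ \ 0)$ and $M=n$. Every function on $Q$ with modulus $t^2/(1-\rho)^2$ is constant, so one fixed architecture represents them all. Yet $f(j,0)=j\bmod2$ lies in $\calC(\Delta)$, and a ReLU network within $\frac14$ of $f$ has at least $n-1$ affine pieces along the first axis. Its size cannot stay bounded as $n$ grows. Theorem~\ref{thm:cont} shows that \cite[Theorem 5]{KWI} nevertheless holds for every $\Delta$.
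\end{remark}

\section{Applications to Inverse Problems}

Theorem~\ref{thm:holder} can replace \cite[Theorem 6]{KWI} in that paper's applications to sparse recovery, blind deconvolution and matrix completion. At high accuracy one can do better by dropping redundant terms from the partial sums. The proof is in Appendix~\ref{app:sparse}.

\begin{prop}\label{prop:sparse}
In Theorem~\ref{thm:net} we also have $m\le\calN(\calS,r/4)$, and the same $\widehat f$ is computed on $\calS$ by a five-layer ReLU network with at most $Dk+(4k+2\cdot9^k+2p)m$ edges.
\end{prop}

\noindent\textbf{Sparse recovery:} Let $\Phi\in\R^{D\times n}$ and $1\le s\le n/2$. Let $\calS$ be a bounded set of measurements $\Phi v$ of $s$-sparse vectors, on which the inverse map is $L$-Lipschitz. The set $U_\calS$ lies in $\binom n{2s}$ subspaces of dimension at most $2s$, and $\calS$ lies in $\binom ns$ subspaces of dimension at most $s$. Comparing volumes gives, for $0<\delta\le1$ and $t>0$,
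\[
\calN(U_\calS,\delta)\le\binom n{2s}(3/\delta)^{2s},\qquad\calN(\calS,t)\le\binom ns(1+2R/t)^s.
\]
By Propositions~\ref{prop:embed} and~\ref{prop:cover} we may take $k=O(s\log(nD))$. Proposition~\ref{prop:sparse} with $r=\eps/(2L)$ then approximates the inverse map within $\eps$ using at most
\[
Dk+(4k+2\cdot9^k+2n)\binom ns\Bigl(1+\frac{16LR}{\eps}\Bigr)^s
\]
edges. The exponent of $1/\eps$ is the sparsity $s$, where \cite[Proposition 8]{KWI} has the embedding dimension $d$.

\section{Conclusions, Limitations, and Discussion}

The main results of \cite{KWI} follow from formula \eqref{eq:net} and a first-moment estimate for a Gaussian matrix. No extension is needed because $f$ is evaluated only at points of $\calS$.

The naive partial sums are paid for by the absolute constant in \eqref{eq:d}, which we have not optimized. This costs nothing in the rate. If $\calS$ has a JL embedding in any dimension $d'$, whether or not $d'$ satisfies \eqref{eq:d}, then $\calN(\calS,t)=O(t^{-d'})$ as $t\to0$. Proposition~\ref{prop:sparse} then gives $O(\eps^{-d'/\alpha})$ edges for $(L,\alpha)$-H\"older functions.

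The architecture in Theorem~\ref{thm:cont} depends only on $D,d,p$ and $N$, but its biases encode a net of $\calS$. The grid used in \cite{KWI} requires less knowledge of the set. Both arguments prove existence, and neither shows that training finds the network.

\begin{thebibliography}{99}
\bibitem{KWI} S. Karnik, R. Wang and M. Iwen. Neural network approximation of continuous functions in high dimensions with applications to inverse problems. arXiv:2208.13305. Numbering follows the revised version.
\bibitem{McShane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.
\bibitem{Minty} G. J. Minty. On the extension of Lipschitz, Lipschitz-H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.} 76 (1970), 334--339.
\bibitem{Yarotsky} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
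\bibitem{OS} K. Oono and T. Suzuki. Approximation and non-parametric estimation of ResNet-type convolutional neural networks. \emph{ICML}, 2019. arXiv:1903.10047.
\bibitem{CLSW} J.-F. Cai, D. Li, J. Sun and K. Wang. Enhanced expressive power and fast training of neural networks by random projections. arXiv:1811.09054.
\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang. Deep network approximation characterized by number of neurons. arXiv:1906.05497.
\bibitem{LS} D. Labate and J. Shi. Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks. \emph{Neural Networks}, 2024.
\bibitem{CK} A. Cloninger and T. Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.
\bibitem{KBKCS} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705.
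\bibitem{NI} R. Nakada and M. Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{NL} T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
\bibitem{Schechtman} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200 (2006), 125--135.
\bibitem{PV} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. arXiv:1111.4452.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Rudin} W. Rudin. \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
\bibitem{Gutev} V. Gutev. Kirszbraun's intersection property and nonexpansive extensions. arXiv:2610.28862.
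\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Suppose $x_1,\dots,x_m\in\calS$ satisfy $\|Bx_i-Bx_j\|_1>r$ for $i\ne j$. The $\ell_1$-balls of radius $r/2$ about the points $Bx_j$ are disjoint and lie in the ball of radius $2R+r/2$ about $Bx_1$. Comparing volumes gives $m\le(1+4R/r)^k$. Choose such a family with $m$ maximal.

Fix $x\in\calS$. By maximality, $\|Bx-Bx_j\|_1\le r$ for some $j$, and then $b_j(x)\ge1$. Thus
\[
1=u_0\ge u_1(x)\ge\dots\ge u_m(x)=0,
\]
so the weights $u_{j-1}(x)-u_j(x)$ are nonnegative and sum to $1$. The $j$th weight vanishes unless $b_j(x)>0$, in which case $\|x-x_j\|_2\le\|Bx-Bx_j\|_1<2r$. Hence $\widehat f(x)$ is a convex combination of vectors within $\Delta(2r)$ of $f(x)$. This proves the error bound.

Since $|t|=\sigma(t)+\sigma(-t)$, the network can be read off from \eqref{eq:net}:
\begin{center}
\begin{tabular}{clcc}
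layer & values & nodes & incoming edges\\ \hline
1 & $y=Bx$ & $k$ & $Dk$\\
2 & the coordinates of $\sigma(\pm(y-Bx_j))$, $j\le m$ & $2km$ & $2km$\\
3 & $b_1,\dots,b_m$ & $m$ & $2km$\\
4 & $u_1,\dots,u_m$ & $m$ & $m(m+1)/2$\\
5 & $\widehat f$ & $p$ & $pm$
\end{tabular}
\end{center}
The first and last layers are affine, as in \cite{KWI}. If a ReLU is required in the first layer, add a bias that makes its values positive on the bounded set $\calS$, and subtract it in the second. \qed

\section{Proofs of Propositions~\ref{prop:embed} and~\ref{prop:cover}}\label{app:embed}

\begin{proof}[Proof of Proposition~\ref{prop:embed}]
Let $G,G'$ be independent $k\times D$ standard Gaussian matrices with rows $g_i,g_i'$, and let $\xi_i$ be independent uniform signs. Let $X$ and $Y$ be the maximum and minimum of $\|Gu\|_1$ over $u\in U_\calS$. For each unit vector $u$ we have $\E\|Gu\|_1=k\mu$, where $\mu=\sqrt{2/\pi}$. By Jensen's inequality, both $\E X-k\mu$ and $k\mu-\E Y$ are at most
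\begin{equation}\label{eq:sym}
\E\sup_{u\in U_\calS}\sum_i\bigl(|\inner{g_i,u}|-|\inner{g_i',u}|\bigr)\le2\,\E\sup_{u\in U_\calS}\sum_i\xi_i|\inner{g_i,u}|.
\end{equation}
To see \eqref{eq:sym}, exchange $g_i$ and $g_i'$ whenever $\xi_i=-1$, which preserves their joint law, and split the supremum.

For any bounded real functions $a,t$ on $U_\calS$,
\[
\sup(a+|t|)+\sup(a-|t|)\le\sup_{u,v}\bigl[a(u)+a(v)+|t(u)-t(v)|\bigr]=\sup(a+t)+\sup(a-t),
\]
where the equality uses the symmetry between $u$ and $v$. Averaging over one sign $\xi_i$ at a time, we can therefore delete the absolute values on the right of \eqref{eq:sym} without decreasing it. The result is $2\sqrt k\,\omega$, because $\sum_i\xi_ig_i$ has the law of $\sqrt k\,g$. Since $60>18\pi$,
\[
\E(2Y-X)\ge k\mu-6\sqrt k\,\omega>0.
\]
So some $G$ has $X<2Y$. For this $G$ we have $Y>0$, and $B=G/Y$ is an $\ell_1$-embedding.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
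Let $c_1,\dots,c_n$ be the centers of a smallest $\delta$-cover of $U_\calS$. Projecting them onto the unit ball, we may assume $\|c_i\|_2\le1$. Also $n\ge2$, since $U_\calS$ contains antipodal points. With $\lambda=\sqrt{2\log n}$, Jensen's inequality gives
\[
\omega\le\E\max_i\inner{g,c_i}+\delta\,\E\|g\|_2
\le\frac1\lambda\log\sum_i\E e^{\lambda\inner{g,c_i}}+\frac14
\le\sqrt{2\log n}+\frac14\le2\sqrt{\log n}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:cont} and~\ref{thm:holder}}\label{app:fnn}

Since $\rho^{-2}>4$, Proposition~\ref{prop:cover} and \eqref{eq:d} give $d\ge400\,\omega^2$. Put $k=\lfloor d/6\rfloor$. Then $k\ge66\,\omega^2-1\ge60\,\omega^2$, so Proposition~\ref{prop:embed} provides an $\ell_1$-embedding with $k$ rows.

Apply Theorem~\ref{thm:net} with $r=R/(4N)$. The error is at most $\Delta(R/(2N))$, and
\[
m\le(16N+1)^k\le n:=(2N+1)^{3k}.
\]
Pad the network with unused nodes so that $m=n$. Since $n\ge27^k\ge9k$, each of
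\[
4kn+\tfrac12n(n+1),\qquad k+(2k+2)n,\qquad n
\]
is at most $n^2\le(2N+1)^d$. Together with $Dk\le Dd$, this gives the edge and node counts of Theorem~\ref{thm:cont}. Theorem~\ref{thm:holder} is the case $\Delta(t)=Lt^\alpha$. \qed

\section{Proof of Theorem~\ref{thm:cnn}}\label{app:cnn}

Take $k$ and $B$ as in Appendix~\ref{app:fnn}, and apply Theorem~\ref{thm:net} with $r=8RN^{-1/k}$. If $N^{1/k}\ge2$, then $m\le(1+\frac12N^{1/k})^k\le N$. Otherwise $r>2R$, and $m=1$. The error is at most $L(2r)^\alpha\le L(16R)^\alpha N^{-\alpha/d}$. It remains to compute $\widehat f$ with $D+m$ blocks.

At site $s$, keep the input coordinate $x(s)$ and registers $y(s)\in\R^k$, $t(s)\ge0$ and $z(s)\in\R^p$, all three initially zero. Store each coordinate of $y$ and $z$ as a difference of two channels. A block can then add a signed quantity $v$ to it by adding $\sigma(v)$ and $\sigma(-v)$ to these channels. This takes $2k+2p+2\le d+2p$ channels.

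Let $\beta_1,\dots,\beta_D$ be the columns of $B$. For $l=D,\dots,1$, use one block for the update
\[
y(s)\leftarrow y(s+1)+x(s)\beta_l.
\]
This needs one layer of filter size two, which we follow by three identity layers. After step $l$ we have $y(s)=\sum_{i\ge0}x(s+i)\beta_{l+i}$, omitting terms with an index above $D$. So at the end $y(1)=Bx$.

For $j=1,\dots,m$, use one block acting on each site separately. Its first two layers compute $b=\sigma(2-\|y-Bx_j\|_1/r)$ and carry $t$ along. Its third computes $\sigma(1-t)$ and $\sigma(1-t-b)$ and carries $b$ along. Its fourth supplies the increments for the simultaneous update
\[
t\leftarrow t+b,\qquad z\leftarrow z+\bigl(\sigma(1-t)-\sigma(1-t-b)\bigr)f(x_j).
\]
The first three layers use at most $2k+1$ channels. After block $j$ we have $t(1)=b_1(x)+\dots+b_j(x)$, so finally $z(1)=\widehat f(x)$. The fully connected layer reads off this value. \qed

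\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

The points chosen in Appendix~\ref{app:net} are more than $r/2$ apart in the Euclidean norm, so $m\le\calN(\calS,r/4)$. Let $t_j$ be the sum of those $b_i$ with $i<j$ and $\|Bx_i-Bx_j\|_1\le4r$. By the same volume comparison as before, $t_j+b_j$ has at most $9^k$ terms. Moreover,
\[
u_{j-1}-u_j=\sigma(1-t_j)-\sigma(1-t_j-b_j).
\]
Indeed, both sides vanish where $b_j=0$, and the omitted $b_i$ vanish where $b_j>0$. Use these $2m$ ReLUs as the fourth layer. It has at most $2\cdot9^km$ incoming edges, and the fifth layer has $2pm$. \qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

All norms in this proof are Euclidean.

(a) The formula $h(Ax)=(1-\rho)^\alpha f(x)/L$ defines a $(1,\alpha)$-H\"older function on $A(\calS)$. It suffices to extend such a function from any nonempty bounded set $T$ to one more point, since we can then add a countable dense subset of $Q$ point by point and extend by continuity. Translate so that the new point is $0\notin T$.

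Let $K\subset\R^{p+1}$ be the closed convex hull of the points $P_z=(h(z),\|h(z)\|^2-\|z\|^{2\alpha})$, $z\in T$. This set is compact, so $\Psi(v,c)=c-\|v\|^2$ attains its maximum on $K$ at some $(v,c)$. The derivative of $\Psi$ from this point toward $P_z$ is nonpositive, which rearranges to
\[
\|h(z)-v\|^2-\|z\|^{2\alpha}\le\Psi(v,c).
\]
Thus $h(0)=v$ is a valid extension if $\Psi\le0$ on $K$. By continuity it is enough to check this at $\E P_Z$, where $Z$ is a random variable with finitely many values in $T$. If $Z'$ is an independent copy, then
\begin{equation}\label{eq:var}
2\Psi(\E P_Z)=\E\|h(Z)-h(Z')\|^2-2\E\|Z\|^{2\alpha}\le\E\bigl[\|Z-Z'\|^{2\alpha}-\|Z\|^{2\alpha}-\|Z'\|^{2\alpha}\bigr].
\end{equation}
Put $w(a)=\alpha\|a\|^{2\alpha-2}$. For $\|a\|\ge\|b\|>0$, the tangent to the concave function $t^\alpha$ at $\|a\|^2$ gives
\[
\|a-b\|^{2\alpha}\le\|a\|^{2\alpha}+w(a)\bigl(\|b\|^2-2\inner{a,b}\bigr)\le\|a\|^{2\alpha}+\|b\|^{2\alpha}-2\min\{w(a),w(b)\}\inner{a,b}.
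\]
The outer inequality is symmetric in $a$ and $b$, so \eqref{eq:var} is at most
\[
-2\,\E\bigl[\min\{w(Z),w(Z')\}\inner{Z,Z'}\bigr]=-2\int_0^\infty\bigl\|\E[Z\mathbf 1_{\{w(Z)>t\}}]\bigr\|^2\,dt\le0.
\]

(b) Use McShane's formula $g_i(y)=\inf_{x\in\calS}\bigl[f_i(x)+\Delta(\|y-Ax\|/(1-\rho))\bigr]$, which is finite because $f$ is bounded. The JL lower bound gives $g_i(Ax)=f_i(x)$. Monotonicity and subadditivity give each $g_i$ the modulus $\Delta(t/(1-\rho))$.

In both cases, if $\widehat g$ approximates $g$ on $Q$, then $\widehat g\circ A$ approximates $f$ equally well on $\calS$. A linear layer for $A$ has the stated feedforward cost. The convolutional implementation is the one in \cite{KWI}, where biases may depend on the site. For $|t|\le\tau$ and $\eta=\pm1$,
\[
\sigma(2t+2\eta\tau)-\sigma(2\eta\tau)-t=\eta t,\qquad\sigma(t+\eta\tau)-\sigma(\eta\tau)=\tfrac12(1+\eta)t.
\]
With $\tau$ large, the first identity applies the signs. The second, used after the cyclic convolution, keeps the required $d$ entries. Each takes two layers of $D$ nodes, and the parameters counted are the $D$ signs and the $D$ filter entries. \qed

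\end{document}
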